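# Phase Transitions in Contingency Table Screenings and the Near-Optimality of Balanced Case-Control Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi-square approximations suggest that a case-control screening study can gain a great deal from an unbalanced design. We ask how much it can gain when the contingency tables are modelled exactly. We first find the phase transitions of four support recovery problems for multinomial tables with unknown allele frequencies. They apply to all procedures, and uniformly over common and rare variants.

We then bound the gain from unbalancing. For exact, exact-approximate and approximate recovery, the balanced design has efficiency at least $(e\log 2)/2=94.2\%$ against every alternative, and case fractions outside $[1/e,1-1/e]$ are never needed. These constants are best possible. The same bounds hold for approximate-exact recovery at sparsity levels $\beta\ge 3/13$. For denser signals we determine the worst-case efficiency and the range of optimal designs exactly. Finally, for every $2\times2$ alternative and in all four problems, the design that maximizes the chi-square non-centrality is strictly worse than the balanced design, unless the two coincide.

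## 1 Introduction

A case-control genome-wide association study (GWAS) produces one contingency table at each of $p$ genomic locations. The rows record the phenotype, the columns record the genotype, and the aim is to find the few locations where the two are associated. Before any data are collected, the investigator must choose the fraction $\phi$ of the $n$ subjects who will be cases. This paper studies how much that choice can matter.

### 1.1 Relationship with the chi-square model

Gao [9] replaced each table by a chi-square variable with non-centrality $nw^2$, and found four phase transitions for support recovery by thresholding. The same paper maximized $w^2$ over $\phi$. For a rare variant with odds ratio $R$, the maximizer is about $1/(1+\sqrt R)$, which can be arbitrarily far from $1/2$. This led to the conclusion that balanced designs are often inefficient.

The two parts of that analysis concern different regimes. The design matters only when $R$ stays away from 1. For a rare variant, the transition then occurs when the expected number of carriers is of order $\log p$, while the tests are run at levels polynomially small in $p$. At this scale the chi-square approximation does not give even the correct exponent of a tail probability. We therefore ask: *for the tables themselves, analyzed in the best possible way, what is the most that an unbalanced design can gain?*

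### 1.2 Contributions

Theorem 3.1 gives the four phase transitions for the tables. One formula covers the four problems and all allele frequencies. It reduces to the boundaries of [9] as the odds ratio tends to 1.

Theorem 4.1, our main result, answers the design question. Unbalancing saves at most $5.8\%$ of the subjects, except in the approximate-exact problem with dense signals. There we find the largest possible saving exactly, and it approaches one half. In the two problems that tolerate a few missed signals, Theorem 3.1 reduces the question to a classical inequality for channel capacity [17]. The other two problems require a new inequality for the sphere-packing exponent.

Theorem 4.2 shows that following the chi-square recommendation is always worse than balancing.

Section 2 sets up the problem, and Sections 3 and 4 state the results. Section 5 gives numerical examples, and Section 6 discusses earlier work. Proofs are in Appendix A.

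## 2 The model, statistical risks, and procedures

### 2.1 The multinomial model

Fix $J,K\ge2$. There are $n_j=n\phi_j$ subjects with phenotype $j=1,\dots,J$. At location $i$ we observe a $J\times K$ table with rows
$$O_j(i)\sim\mathrm{Multinomial}(n_j,W_j(i)),$$
independent over $i$ and $j$. A stochastic matrix $W$ is *null* if its rows are equal. The support is $S=\{i: W(i)\text{ is not null}\}$, and
$$s=|S|=\lfloor p^{1-\beta}\rfloor,\qquad \beta\in(0,1).$$

For $i\in S$, the matrix $W(i)$ belongs to a given class $\mathcal W_p$ of non-null matrices. For $i\notin S$, the common row is unknown and may vary with $i$. We let $p\to\infty$, and allow $n$, $\phi$ and $\mathcal W_p$ to depend on $p$.

### 2.2 Statistical risks

For an estimate $\widehat S$, let
$$\mathrm{FWER}=\mathbb P[\widehat S\not\subseteq S],\qquad \mathrm{FDR}=\mathbb E\frac{|\widehat S\setminus S|}{|\widehat S|\vee1},$$
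$$\mathrm{FWNR}=\mathbb P[S\not\subseteq\widehat S],\qquad \mathrm{FNR}=\mathbb E\frac{|S\setminus\widehat S|}{s}.$$
We use the four risks of [9], and attach two exponents to each.

| Problem | Risk | $a$ | $b$ | $\gamma=b/a$ |
|---|---|---|---|---|
| exact | FWER + FWNR | $1$ | $1-\beta$ | $1-\beta$ |
| exact-approximate | FWER + FNR | $1$ | $0$ | $0$ |
| approximate | FDR + FNR | $\beta$ | $0$ | $0$ |
| approximate-exact | FDR + FWNR | $\beta$ | $1-\beta$ | $(1-\beta)/\beta$ |

A sequence of procedures *succeeds* if its maximal risk over the model tends to 0. It *fails* if the maximal risk has lower limit at least 1.

### 2.3 Deviance thresholding procedures

Let $D$ denote Kullback–Leibler divergence, with natural logarithms. For stochastic matrices $V,W$, put
$$D_\phi(V\|W)=\sum_j\phi_jD(V_j\|W_j),\qquad I_\phi(V)=\min_Q\sum_j\phi_jD(V_j\|Q).$$
The minimum is attained only at $Q=\sum_j\phi_jV_j$, so $I_\phi$ is the mutual information.

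Let $\widehat W_j(i)=O_j(i)/n_j$, and let $x(i)=nI_\phi(\widehat W(i))$, which is half the deviance. With $d=J(K-1)$, define
$$\overline F(t)=e^{-t}(et/d)^d\ \text{ for }t>d,\qquad \overline F(t)=1\ \text{ otherwise}.$$
By Lemma A.1, the $\overline F(x(i))$ are valid p-values. We apply Bonferroni's procedure to them when the risk involves FWER, and the Benjamini–Hochberg (BH) procedure [7] when it involves FDR. The nominal level $\alpha$ satisfies $\alpha\to0$ and $\alpha=p^{-o(1)}$. Neither procedure uses $\beta$ or $\mathcal W_p$.

## 3 Phase transitions in the multinomial model

### 3.1 The four support recovery problems

For $\rho\ge0$ and $\gamma\ge0$, define
$$\mathcal E(\rho,\phi,W)=\min_V\{D_\phi(V\|W)+\rho I_\phi(V)\},\qquad 
\kappa_\gamma(\phi,W)=\sup_{\rho>0}\frac{\mathcal E(\rho,\phi,W)}{\rho+\gamma}. \tag{3.1}$$
We call $\kappa_\gamma$ the *information per subject*. In particular, $\kappa_0(\phi,W)=I_\phi(W)$.

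**Theorem 3.1.** *Consider any of the four problems, with $a$ and $\gamma$ as in Section 2.2. Assume that $\min_j\phi_j\ge c$ for a constant $c>0$, and set*
$$r_p=\frac{n}{\log p}\,\inf_{W\in\mathcal W_p}\kappa_\gamma(\phi,W).$$
*If $\liminf r_p>a$, the procedure of Section 2.3 succeeds.*

*Conversely, if $\limsup r_p<a$, every procedure fails. This is so even when all signals share one known matrix and all nulls share another, both suitably chosen.*

The required sample size is thus asymptotic to $a\log p/\inf_W\kappa_\gamma$. No assumption is made on the cell probabilities or on the growth of $n$. The proof is in Appendix A.2.

### 3.2 Weak effects and rare variants

From now on $J=2$, the first row represents the cases, and the design is written $(\phi,1-\phi)$. With $\theta=\phi W_1+(1-\phi)W_2$, the signal size per sample of [9] is
$$w^2=\sum_{j,k}\phi_j\frac{(W_j(k)-\theta(k))^2}{\theta(k)}.$$

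**Proposition 3.1.** *Fix $\phi\in(0,1)$ and $\gamma\ge0$.*

*(i) If $W$ is non-null with positive entries and $\max_k|\log(W_1(k)/W_2(k))|\to0$, then*
$$\kappa_\gamma\sim \frac{w^2}{2(1+\sqrt\gamma)^2}.$$

*(ii) If $W_j=(\epsilon\lambda_j,1-\epsilon\lambda_j)$, with distinct fixed $\lambda_1,\lambda_2\ge0$ and $\epsilon\to0$, then*
$$\frac{\kappa_\gamma}{\epsilon}\to\sup_{\rho>0}\frac{\sum_j\phi_j\lambda_j-\big(\sum_j\phi_j\lambda_j^{1/(1+\rho)}\big)^{1+\rho}}{\rho+\gamma}.$$

The proof is in Appendix A.3.

**Remark 3.1.** If $nw^2=2r\log p$, part (i) places the transition at $r=(\sqrt a+\sqrt b)^2$. These are the four boundaries of [9]. For weak effects they therefore hold for the actual tables, and for all procedures.

## 4 Optimal case-control designs

By Theorem 3.1, a ratio of two values of $\kappa_\gamma$ is an inverse ratio of required sample sizes. We call $\kappa_\gamma(\phi,W)/\sup_{\phi'}\kappa_\gamma(\phi',W)$ the *efficiency* of the design $\phi$.

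### 4.1 Private variants

Call a rare variant *private* if it occurs only in cases. Taking $(\lambda_1,\lambda_2)=(1,0)$ in Proposition 3.1 gives the limit
$$\zeta_\gamma(\phi)=\sup_{\rho>0}\frac{\phi-\phi^{1+\rho}}{\rho+\gamma},\qquad \zeta_0(\phi)=\phi\log(1/\phi).$$
Maximizing first over $\phi$ and then over $\rho$ shows that, for $\gamma>0$, the unique maximizer is
$$\phi^*_\gamma=(1+\rho)^{-1/\rho},\qquad\text{where}\quad \frac{\rho^2}{\log(1+\rho)}-\rho=\gamma.$$
For $\gamma=0$ it is $\phi_0^*=1/e$. The efficiency of the balanced design is
$$\eta_\gamma=\zeta_\gamma(1/2)/\zeta_\gamma(\phi^*_\gamma),\qquad \eta_0=(e\log2)/2.$$
As $\gamma\to\infty$, we have $\phi^*_\gamma\to1$ and $\eta_\gamma\to1/2$.

The chi-square calculation sends the case fraction for a private variant to 0. In fact it is never below $1/e$. For exact recovery with $\beta<2-1/\log2\approx0.557$, cases should even be the majority.

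### 4.2 The largest gain from unbalancing

Private variants turn out to be the extreme case. Define
$$(\eta,\underline\phi)=\begin{cases}\big((e\log2)/2,\ 1/e\big),&0\le\gamma<10/3,\\[2pt] \big(\eta_\gamma,\ 1-\phi^*_\gamma\big),&\gamma\ge10/3.\end{cases}$$
The second line arises only in the approximate-exact problem with $\beta\le3/13$.

**Theorem 4.1.** *Let $\gamma\ge0$, and let $W$ be any non-null $2\times K$ stochastic matrix.*

*(i) The balanced design satisfies $\kappa_\gamma(1/2,W)\ge\eta\,\sup_\phi\kappa_\gamma(\phi,W)$.*

*(ii) The function $\phi\mapsto\kappa_\gamma(\phi,W)$ is nondecreasing on $(0,\underline\phi]$ and nonincreasing on $[1-\underline\phi,1)$.*

*Neither $\eta$ nor $\underline\phi$ can be increased for $\gamma=0$, for any $\gamma\ge10/3$, or uniformly over $\gamma\in(0,1)$.*

The proof is in Appendix A.4. Part (ii) says that a design outside $[\underline\phi,1-\underline\phi]$ is dominated by the nearest endpoint against all alternatives at once. Part (i) has the following consequence.

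**Corollary 4.1.** *Suppose some procedure succeeds with $n$ subjects under some sequence of designs. Then, for every $\delta>0$, the procedure of Section 2.3 succeeds under the balanced design with at least $(1+\delta)n/\eta$ subjects.*

### 4.3 The design that maximizes the non-centrality

Let $K=2$ and $W_j=(\pi_j,1-\pi_j)$, with distinct $\pi_1,\pi_2\in(0,1)$. The maximizer of $w^2$ found in [9] can be written as
$$\phi^\chi(W)=\frac1{1+\sqrt{\Pi(W)}},\qquad \Pi(W)=\frac{\pi_1(1-\pi_1)}{\pi_2(1-\pi_2)}.$$

**Theorem 4.2.** *If $\phi^\chi(W)\ne1/2$, then for every $\gamma\ge0$,*
$$\kappa_\gamma(\phi^\chi(W),W)<\kappa_\gamma(1/2,W).$$
*The ratio of the two sides tends to 0 as $\pi_2\to0$ with $\pi_1$ fixed.*

The proof is in Appendix A.5.

## 5 Numerical illustrations

The first table evaluates the formulas of Section 4.1 in the approximate-exact problem. By Theorem 4.1, the last three columns are the exact worst cases over all alternatives.

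| $\beta$ | $\to1$ | $1/2$ | $3/13$ | $0.1$ | $0.01$ |
|---|---|---|---|---|---|
| $\gamma$ | $0$ | $1$ | $10/3$ | $9$ | $99$ |
| $\phi^*_\gamma$ | 0.368 | 0.546 | 0.627 | 0.699 | 0.853 |
| $\eta_\gamma$ | 0.942 | 0.993 | 0.948 | 0.878 | 0.682 |

The second table concerns exact-approximate recovery of rare variants with odds ratio $R$. Here $\kappa_0/\epsilon\to\phi R\log R-\bar\lambda\log\bar\lambda$, where $\bar\lambda=1+\phi(R-1)$. Sample sizes are relative to the optimal design.

| $R$ | optimal $\phi$ | $\phi^\chi$ | sample size at $1/2$ | sample size at $\phi^\chi$ |
|---|---|---|---|---|
| 2 | 0.472 | 0.414 | 1.003 | 1.013 |
| 10 | 0.417 | 0.240 | 1.026 | 1.159 |
| 100 | 0.379 | 0.091 | 1.052 | 1.799 |

The apparent gain from $\phi^\chi$ is paid for in false discoveries. For $R=100$, this design has $w^2/2\sim40.5\epsilon$ but $\kappa_0\approx18.8\epsilon$. If $n\epsilon=(\log p)/30$, Pearson's test with the chi-square Bonferroni threshold has $\mathrm{FNR}\to0$, by the law of large numbers. Theorem 3.1 then forces its maximal FWER to tend to 1.

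## 6 Discussions

The risks and the design question come from Gao [9], who built on the Gaussian results of Arias-Castro and Chen [4] and Gao and Stoev [10]. The design formula in [9] is correct as a statement about $w^2$. Our results show that $w^2$ is not the quantity to maximize at genome-wide significance levels. Lower bounds over all procedures in sparse sequence models appear in Abraham, Castillo and Roquain [1].

For global detection, Arias-Castro and Wang [5] and Donoho and Kipnis [8] showed that low counts change the phase diagram. The low-count exponent in [8] corresponds to a private variant in a balanced design. In genetics, the inflated type I error of score tests for low-count variants in unbalanced studies is well documented [16].

For a single test with fixed distributions, exponents of the type (3.1) go back to Hoeffding [13] and Gutman [12]. See also Lapidoth and Pfister [15], and Ramdas [19], whose two-sample Chernoff exponent is our $\kappa_1$. The function $\mathcal E/\rho$ is the Augustin information of order $1/(1+\rho)$, and Lemma A.2 is standard in that theory [18]. Our change of measure is that of the sphere-packing bound [20]. Theorem 3.1 adds uniformity over alternatives that change with $p$, and the passage to the four multiple testing risks.

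The closest statistical work on design is by Azriel, Mandel and Rinott [6]. They observed that large-deviation optimal allocations for comparing two binary responses are close to balanced.

As an inequality about mutual information, the case $\gamma=0$ of Theorem 4.1 is known. It is due to Silverman [22] for the interval when $K=2$, and to Majani and Rumsey [17] in general; see also [14, 21]. The function $\phi-\phi^{1+\rho}$ appears in Wyner's analysis of the Poisson channel [23]. For $\gamma>0$, $\kappa_\gamma$ is the rate at which the constant-composition sphere-packing exponent crosses $\gamma$ times the rate. The extremal results for error exponents that we know of [3, 11] keep the input uniform. To our knowledge, Theorem 4.1 for $\gamma>0$ and Theorem 4.2 are new.

For an individual $\gamma\in(0,10/3)$, we have not determined the best constants in Theorem 4.1. Our results are first-order asymptotics, and they assume independent locations and equal costs for cases and controls.

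## Appendix A. Proofs

Throughout, $m=1+\rho$, and $h$ is the binary entropy function.

### A.1 Auxiliary facts about multinomial tables

**Lemma A.1.** *For a table drawn from $W$, we have $\mathbb P[nD_\phi(\widehat W\|W)\ge t]\le\overline F(t)$. If $W$ is null, the same bound holds for $nI_\phi(\widehat W)$.*

*Proof.* Agrawal [2, Theorem I.3] proves that $\mathbb E\exp\{un_jD(\widehat W_j\|W_j)\}\le(1-u)^{-(K-1)}$ for $0\le u<1$. Multiply over $j$, and apply Markov's inequality with $u=1-d/t$. If $W$ is null, then $I_\phi(\widehat W)\le D_\phi(\widehat W\|W)$. ∎

**Lemma A.2 (Tilting).** *Delete the zero columns of $W$. The minimizer $V=V_\rho$ in (3.1) is unique and continuous in $\rho\ge0$, with $V_0=W$. Put*
$$Q=\sum_j\phi_jV_j,\qquad f_j=V_j/Q,\qquad Z_j=\mathbb E_Qf_j^m,\qquad z_j=\log Z_j.$$
*Then $Q>0$, and*
$$W_j=Qf_j^m/Z_j,\qquad \mathcal E=\sum_j\phi_jz_j. \tag{A.1}$$
*Moreover $\partial_\rho\mathcal E=I_\phi(V)$, and $\partial_\phi\mathcal E=z_1-z_2$ when $J=2$.*

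*Proof.* Let $\rho>0$ and $A_j(Q)=\sum_kW_j(k)^{1/m}Q(k)^{\rho/m}$. For fixed $Q$, the minimum of $D(V_j\|W_j)+\rho D(V_j\|Q)$ is $-m\log A_j(Q)$. It is attained only at $V_j=W_j^{1/m}Q^{\rho/m}/A_j(Q)$. Hence
$$\mathcal E=\min_Q\Big\{-m\sum_j\phi_j\log A_j(Q)\Big\}. \tag{A.2}$$
This objective is strictly convex where finite. Moving mass $\epsilon$ to an empty column lowers it by order $\epsilon^{\rho/m}$. So its minimizer is unique and positive, and by compactness it is continuous in $(\rho,\phi)$.

Joint optimality forces $Q=\sum_j\phi_jV_j$, and (A.1) follows with $Z_j=A_j^{-m}$. Continuity at $\rho=0$ follows from $D_\phi(V_\rho\|W)\le\rho I_\phi(W)$. The envelope theorem, applied to (3.1) and (A.2), gives the derivatives. ∎

By (A.1), $V$ is non-null whenever $W$ is.

**Lemma A.3.** *If $\min_j\phi_j\ge c$, there is a constant $C=C(c)$ such that, for all $V,W$ and with $Q=\sum_j\phi_jV_j$,*
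$$\sum_{j,k}\phi_jV_j(k)\log^2\frac{V_j(k)}{Q(k)}\le CI_\phi(V), \tag{A.3}$$
$$\Big(\sqrt{I_\phi(V)}-\sqrt{I_\phi(W)}\Big)^2\le CD_\phi(V\|W). \tag{A.4}$$

*Proof.* Choose $C$ so that $f\log^2f\le C(f\log f-f+1)$ on $[0,1/c]$. Apply this to $f=V_j(k)/Q(k)$, and sum with weights $\phi_jQ(k)$. This gives (A.3), even for unnormalized $V$, if we read $I_\phi(V)$ as $\sum_{j,k}\phi_jV_j(k)\log(V_j(k)/Q(k))$.

Now write $V_j(k)=u_{jk}^2$, and use the norm $\|u\|^2=\sum\phi_ju_{jk}^2$. We have $\partial I_\phi/\partial u_{jk}=2\phi_ju_{jk}\log(V_j(k)/Q(k))$. By (A.3), the squared norm of the gradient is at most $4CI_\phi$. So $\sqrt{I_\phi}$ is $\sqrt C$-Lipschitz in $u$. Finally, $\|\sqrt V-\sqrt W\|^2\le D_\phi(V\|W)$. ∎

### A.2 Proof of Theorem 3.1

*The sufficient condition.* The p-values are valid and independent, so the FWER or FDR is at most $\alpha\to0$.

Choose $a<a''<a'<\liminf r_p$, and put $t=a''\log p$. For $i\in S$, let $\Lambda(i)=nD_\phi(\widehat W(i)\|W(i))$. Take $p$ large.

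Suppose $b>0$. For some $\rho>0$, which may depend on $i$ and $p$,
$$\Lambda(i)+\rho x(i)\ge n\mathcal E(\rho,\phi,W(i))\ge(\rho+\gamma)a'\log p.$$
Thus $x(i)<t$ implies $\Lambda(i)\ge\gamma a'\log p$. Since $\gamma a'>1-\beta$, Lemma A.1 and a union bound show that all signals have $x(i)\ge t$ with probability tending to 1.

Suppose $b=0$. By (A.4), $x(i)<t$ implies $\Lambda(i)\ge C^{-1}(\sqrt{a'}-\sqrt{a''})^2\log p$. By Lemma A.1, the expected fraction of signals below $t$ vanishes.

In both cases, at least $s/2$ statistics reach $t$ with probability tending to 1. Also, $\overline F(t)=p^{-a''+o(1)}$ is eventually below $\alpha/p$ if $a=1$, and below $\alpha s/(2p)$ if $a=\beta$. The procedure then selects every $i$ with $x(i)\ge t$. All these bounds are uniform over the model.

*The necessary condition.* Choose $\limsup r_p<a_1<a_2<a_3<a$. For large $p$, take $W\in\mathcal W_p$ with $n\kappa_\gamma(\phi,W)\le a_1\log p$.

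**Step 1: a least favorable null.** Fix $\rho_0>0$ with $(1+\gamma/\rho_0)a_1\le a_2$. We claim that for some $\rho\in[0,\rho_0]$, the matrix $V=V_\rho$ satisfies
$$nI_\phi(V)\le a_2\log p,\qquad nD_\phi(V\|W)\le\gamma a_2\log p. \tag{A.5}$$
If $nI_\phi(W)\le a_2\log p$, take $\rho=0$. This always applies when $\gamma=0$. Otherwise, use
$$nD_\phi(V_\rho\|W)+\rho nI_\phi(V_\rho)\le(\rho+\gamma)a_1\log p.$$
At $\rho_0$ this gives $nI_\phi(V_{\rho_0})\le a_2\log p$. By continuity, $nI_\phi(V_\rho)=a_2\log p$ for some $\rho\le\rho_0$. The same display then gives the second half of (A.5).

Give all signals the matrix $W$, and all nulls the common row $Q=\sum_j\phi_jV_j$.

**Step 2: a common component.** Let $P_Q,P_V,P_W$ be the laws of one table, and let $X=\sum_{j,k}O_{jk}\log f_j(k)$. By (A.1), on the support of $P_V$,
$$P_Q=e^{-X}P_V,\qquad P_W=e^{\rho X-n\mathcal E}P_V.$$
Under $P_V$, the mean of $X$ is $nI_\phi(V)$, and its variance is $O(\log p)$ by (A.3). So the event $\mathcal A=\{|X-nI_\phi(V)|\le(\log p)^{2/3}\}$ has $P_V(\mathcal A)\to1$.

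Let $\mu=P_V(\cdot\mid\mathcal A)$. By (A.5), for large $p$,
$$P_Q\ge\epsilon_0\mu,\qquad P_W\ge\epsilon_1\mu.$$
Here $\epsilon_0=p^{-a_3}$, while $\epsilon_1=p^{-\gamma a_3}$ if $b>0$, and $\epsilon_1=P_V(\mathcal A)$ if $b=0$.

**Step 3: exchangeability.** Draw $S$ uniformly among sets of size $s$. Independently flag each null with probability $\epsilon_0$, and each signal with probability $\epsilon_1$. Draw flagged tables from $\mu$, and the others from the normalized remainders of $P_Q$ and $P_W$. This reproduces the model.

Let $U$ be the flagged set, $N_0=|U\setminus S|$ and $N_1=|U\cap S|$. Binomial concentration gives the following limits in probability:

- $N_0\to\infty$ and $N_1\to\infty$;
- $N_0/s\to\infty$ if $a=\beta$;
- $N_1/s\to1$ if $b=0$.

Condition on the tables, on any randomization in the procedure, and on $U$ and $S\setminus U$. Then $\widehat S$ is fixed, and $S\cap U$ is a uniform $N_1$-subset of $U$. Fix $\delta\in(0,1)$.

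If $|\widehat S\cap U|\le\delta|U|$, the conditional FWNR is at least $1-\delta$ when $N_1\geq1$, and the conditional FNR is at least $(1-\delta)N_1/s$.

If $|\widehat S\cap U|>\delta|U|$, the conditional FWER is at least $1-(1-\delta)^{N_0}$, and the conditional FDR is at least $1-s/(\delta N_0)$.

In each problem, the Bayes risk therefore has lower limit at least $1-\delta$. Let $\delta\to0$. ∎

### A.3 Proof of Proposition 3.1

Put $c=\min_j\phi_j$ and
$$F=1-\sum_k\Big(\sum_j\phi_jW_j(k)^{1/m}\Big)^m.$$
Hölder's inequality gives $\max_Q\sum_j\phi_jA_j(Q)=(1-F)^{1/m}$. Since each $A_j\le1$, the maximizer has $A_j\ge1-F/c$. In (A.2), use Jensen's inequality for a lower bound and $-\log A\le(1-A)/A$ for an upper bound. This gives
$$-\log(1-F)\le\mathcal E\le\frac{-\log(1-F)}{1-F/c}, \tag{A.6}$$
where the upper bound requires $F<c$. In both parts, $F\le1-\sum_k\min_jW_j(k)\to0$. Hence $\mathcal E\sim F$ uniformly in $\rho$.

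Each column contributes to $F$ its arithmetic mean minus its power mean. If the ratio of its entries tends to 1, Taylor's theorem shows that the contribution is
$$(1+o(1))\frac{\rho}{2m}\sum_j\phi_j\frac{(W_j(k)-\theta(k))^2}{\theta(k)},$$
uniformly in $\rho$. Part (i) follows because $\sup_\rho\rho/\{(1+\rho)(\rho+\gamma)\}=(1+\sqrt\gamma)^{-2}$. In part (ii), the first column contributes $\epsilon$ times the stated numerator, and the second contributes $O(\epsilon^2\rho/m)$. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.1

We compare the logarithmic derivative of $\kappa_\gamma(\cdot,W)$ with that of a private variant. By exchanging the rows, it suffices to treat $\phi\le1/2$. Write
$$q=\frac\phi{1-\phi}\le1,\qquad B=1+q,\qquad \ell=\log B,\qquad t=\log\frac1\phi.$$
Note that $\ell\ge q\log2$. In the notation of Lemma A.2, put $f=f_1$. Then $0\le f\le1/\phi$, $f_2=B-qf$, and
$$\partial_\phi\log\mathcal E=\frac{z_1/\mathcal E-1}{1-\phi}. \tag{A.7}$$

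Let $H(u)=(e^u-1)/u=\int_0^1e^{uv}\,dv$, which is increasing and log-convex. Define the increasing function $\Theta$ by $\Theta(e^\tau-1-\tau)=H(\tau)$ for $\tau>0$.

For $\gamma>0$, the supremum defining $\zeta_\gamma(1-\phi)$ is attained at the positive root $\sigma$ of
$$B^\sigma-1=\ell(\sigma+\gamma). \tag{A.8}$$
Differentiation gives
$$\partial_\phi\log\zeta_0(\phi)=\frac{1/T_\circ-1}{1-\phi},\qquad \partial_\phi\log\zeta_\gamma(1-\phi)=\frac{1/T_\gamma-1}{1-\phi}, \tag{A.9}$$
where
$$T_\circ=\frac{\phi t}{t-1+\phi},\qquad T_\gamma=\frac{B^\sigma-1}{\sigma}=\ell\,\Theta(\gamma\ell).$$
Here $T_\circ\ge1$ exactly when $\phi\ge1/e$. The function $T_\gamma$ increases in both $\phi$ and $\gamma$, and equals 1 at $\phi=1-\phi^*_\gamma$.

In view of (A.7) and (A.9), our task is to bound $\mathcal E/z_1$. We treat small and large $\rho$ separately.

**Lemma A.4 (Small tilts).** *If $0<\rho\le1$, then $\mathcal E\le(1\vee T_\circ)z_1$. Likewise, at $\rho=0$, we have $I_\phi(W)\le(1\vee T_\circ)D(W_1\|Q)$.*

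*Proof.* Let $\psi_m(x)=x^2\int_0^1(1-u)(1+ux)^{m-2}\,du$. Taylor's formula gives
$$Z_j-1=m\rho\,\mathbb E_Q\psi_m(f_j-1),\qquad D(V_j\|Q)=\mathbb E_Q\psi_1(f_j-1).$$
For $1\le m\le2$, the integral formula shows that $\psi_m(-qx)/\psi_m(x)$ is nondecreasing in $x\in[-1,1/q]$. At $x=1/q$ it is nonincreasing in $m$. It is therefore at most
$$\frac{\psi_1(-1)}{\psi_1(1/q)}=\frac\phi{t-1+\phi}.$$
Let $M$ be the larger of this number and 1. Then $Z_2\le1+M(Z_1-1)\le Z_1^M$, so $z_2\le Mz_1$. Similarly, $D(V_2\|Q)\le MD(V_1\|Q)$. Finally, $\phi+(1-\phi)M=1\vee T_\circ$. ∎

For large $\rho$ we must use the first-order condition $\mathcal E=(\rho+\gamma)I_\phi(V)$. This calls for a bound on the mutual information.

**Lemma A.5.** *Let $\rho\ge2$, and define $y$ by $(1+y)^\rho=Z_1=\mathbb E_{V_1}f^\rho$. Then*
$$I_\phi(V)\le(\ell+qy/3)\log(1+y).$$

*Proof.* We have $I_\phi(V)=h(\phi)-\mathbb E_Qh(\phi f)=\mathbb E_{V_1}g(f)$, where $g(u)=h(\phi)-h(\phi u)/u$. Put
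$$G(u)=\big(\ell+q(u-1)/3\big)\log u.$$

We first show that $g\le G$ on $(0,1/\phi]$. Both functions vanish at 1. The function $\omega(u)=ug'(u)=-\log(1-\phi u)/u$ has a power series with positive coefficients. Also $\omega(1)=\ell$ and $\omega'(1)=q-\ell<q/3$. Let
$$\Delta(u)=u(g-G)'(u)=\omega(u)-\ell-\tfrac q3(u-1+u\log u).$$

For $u\le1$, convexity gives $\omega(u)-\ell\ge\frac q3(u-1)$. So $\Delta\ge0$, and $g\le G$ there.

For $u\ge1$, the function $\Delta'=\omega'-\frac q3(2+\log u)$ is convex, with $\Delta'(1)<0=\Delta(1)$. Hence $\Delta$ changes sign at most once, from negative to positive. It therefore suffices to check the endpoint $u=1/\phi$, where the claim $h(\phi)\le(\ell+1/3)t$ reads
$$\phi-\ell\Big(1-\frac{1-\phi}t\Big)\le\frac13.$$
The bracket is at least $1-1/(2\log2)>0.278$. This settles $\phi\le1/3$. For $\phi\ge1/3$, we have $\ell/\phi\ge3\log(3/2)>1.2$, so the left side is at most $2\phi/3\le1/3$.

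Next, $\ell-q/3>q/3$ and $u\log u\ge-1/e$. Therefore
$$uG'(u)=(\ell-\tfrac q3)+\tfrac q3u(1+\log u)>0,$$
$$\big(G'(u)/u\big)'=-u^{-3}\big[2(\ell-\tfrac q3)+\tfrac q3u\log u\big]<0.$$
So $G$ is an increasing concave function of $u^2$. Jensen's inequality gives
$$I_\phi(V)\le G\big((\mathbb E_{V_1}f^2)^{1/2}\big)\le G(1+y). \qquad∎$$

**Lemma A.6 (Large tilts).** *Let $\rho\ge1$, and let $\bar\gamma>0$ be such that $T=T_{\bar\gamma}\ge1\vee(5q/3)$. If $\mathcal E\le(\rho+\bar\gamma)I_\phi(V)$, then $\mathcal E\le Tz_1$.*

*Proof.* Suppose that $\mathcal E>Tz_1$. Equivalently, $z_2>Mz_1$, where $M=BT-q\ge1$. Define $y>0$ by $(1+y)^\rho=Z_1$, and put $v=qy$. Since $f\le1/\phi$, we have $v\le1$. Let $\sigma$ solve (A.8) for $\bar\gamma$.

**Step 1: an upper bound on $Z_2$.** The function
$$\frac{B^m-(B-qf)^m}{f}=mq\int_0^1(B-uqf)^\rho\,du$$
is convex and decreasing in $f$. Its mean under $V_1$ is $B^m-Z_2$, and $\mathbb E_{V_1}f\le1+y$. By Jensen's inequality,
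$$Z_2\le\frac{yB^m+(1-v)^m}{1+y}.$$

**Step 2: a lower bound on $\rho$.** Combining Step 1 with $Z_2>(1+y)^{\rho M}$ yields
$$B^m>(1+\rho M)\int_0^1(1+uy)^{\rho M}du+mq\int_0^1(1-uv)^\rho du.$$
The two coefficients sum to $B(1+\rho T)$, and the first is at least $1/q$ times the second. The first integral is the larger one. We may therefore replace the coefficients by $1+\rho T$ and $q(1+\rho T)$. Using $(1+uy)^M\ge1+uMy$, we get
$$B^\rho>(1+\rho T)\,\mathbb E(1+Y)^\rho. \tag{A.10}$$
Here $Y$ is uniform on $[0,My]$ with probability $1/B$, and uniform on $[-v,0]$ otherwise. Its moments satisfy
$$\mathbb EY=(T-q)y/2\ge v/3,\qquad \mathbb EY^2\ge v^2/3.$$

In particular, (A.10) gives $(B^\rho-1)/\rho>T$, so $\rho>\sigma$. Also $\sigma>2$, because $(B^2-1)/2\le3q/2<T$. Since $e^u\le1+u+3u^2/4$ on $[0,1]$, it follows that
$$\mathbb E(1+Y)^\rho\ge(1+2v/3+v^2/3)^{\rho/2}\ge e^{\rho v/3}. \tag{A.11}$$

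**Step 3: the contradiction.** Put
$$\lambda(x)=\frac{\log(1+x)}x,\qquad \lambda_0=\lambda(\sigma T)=\frac\ell T,\qquad \delta=\frac v{3T}.$$
The assumption on $T$ gives $\lambda_0\le\log(8/5)<1/2$. By (A.10), (A.11) and Lemma A.5,
$$0<\lambda(\rho T)<\lambda_0-\delta,\qquad \frac{I_\phi(V)}{T\log(1+y)}\le\lambda_0+\delta.$$

The function $(1/\lambda(x)-1)/x=1-(\log H)'(\log(1+x))$ is decreasing. Since $\rho>\sigma$, this gives
$$\rho\ge\frac{\sigma}{1/\lambda_0-1}\Big(\frac1{\lambda_0-\delta}-1\Big).$$
Using $\mathcal E>T\rho\log(1+y)$, we obtain
$$\frac{\mathcal E}{I_\phi(V)}-\rho>\rho\Big(\frac1{\lambda_0+\delta}-1\Big)\ge\frac\sigma{1/\lambda_0-1}\cdot\frac{(1-\lambda_0)^2-\delta^2}{\lambda_0^2-\delta^2}\ge\sigma\Big(\frac1{\lambda_0}-1\Big).$$
The last inequality uses $\lambda_0<1/2$. By (A.8), the right side equals $\bar\gamma$, which contradicts the hypothesis. ∎

The next lemma joins the two ranges.

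**Lemma A.7.** *For $1/e\le\phi\le1/2$, we have $5q/3\le T_{10/3}\le(e-1)q\le T_\circ$.*

*Proof.* The last inequality follows from $q/T_\circ=(\log H)'(t)\le(\log H)'(1)=1/(e-1)$.

The derivative of $\Theta$ at $e^\tau-1-\tau$ is $(1-e^{-\tau})^{-1}\int_0^1ue^{(u-1)\tau}du$, which decreases in $\tau$. So $\Theta$ is concave. Consequently
$$\Psi(\ell)=T_{10/3}/q=\Theta(10\ell/3)/H(\ell)$$
is log-concave. In terms of $\tau$, we have $\ell=0.3(e^\tau-1-\tau)$, $\Psi=H(\tau)/H(\ell)$, and
$$(\log\Psi)'=\frac{10\,(\log H)'(\tau)}{3(e^\tau-1)}-(\log H)'(\ell).$$
Two evaluations, rounded to four decimals, suffice:

- At $\tau=1.35$: $\ell=0.4522$ and $\Psi=1.6740$.
- At $\tau=1.6$: $\ell=0.7059$, $\Psi=1.7004$ and $(\log\Psi)'=-0.0288$.

Our values of $\ell$ lie in $[0.458,0.694]$, between these two points. Log-concavity gives $\Psi>5/3$ there. The tangent at the second point gives $\Psi\le1.701\,e^{0.029\times0.254}<1.715<e-1$. ∎

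*Proof of Theorem 4.1.* If the rows of $W$ have disjoint supports, then $\kappa_\gamma=h(\phi)$, and both claims hold. Assume they do not, so that $\mathcal E$ is bounded in $\rho$.

Set $(\xi(\phi),T_*)=(\zeta_0(\phi),T_\circ)$ if $\gamma<10/3$, and $(\xi(\phi),T_*)=(\zeta_\gamma(1-\phi),T_\gamma)$ otherwise. In either case $\xi$ increases up to $\underline\phi$ and then decreases. Also $\underline\phi<1/2$, since $T_*>1$ at $\phi=1/2$ by Lemma A.7.

Let $\gamma>0$, and fix $\phi\le1/2$. The supremum in (3.1) is attained at some $\rho\in(0,\infty)$, where $\mathcal E=(\rho+\gamma)I_\phi(V)$. We claim that
$$\mathcal E\le(1\vee T_*)z_1. \tag{A.12}$$

*Case $\rho\ge1$.* Choose $\bar\gamma\ge\gamma$ with $T_{\bar\gamma}=1\vee T_{\gamma\vee(10/3)}$. This is at least $5q/3$: trivially if $\phi\le1/e$, and by Lemma A.7 otherwise. Lemma A.6 gives (A.12) for $\gamma\ge10/3$. It also does so for $\gamma<10/3$, because Lemma A.7 and monotonicity in $\phi$ give $T_{10/3}\le1\vee T_\circ$ on $(0,1/2]$.

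*Case $\rho<1$.* Lemma A.4 gives (A.12) if $\gamma<10/3$ or $\phi\le1/e$. No other situation can occur. Indeed, $z_j\le\log\mathbb E_Qf_j^2\le\mathrm{Var}_Qf_j$, so
$$\mathcal E\le\frac{\mathrm{Var}_Q(\phi f)}{\phi(1-\phi)}.$$
Pinsker's inequality gives $I_\phi(V)\ge2\,\mathrm{Var}_Q(\phi f)$. For $\phi\in[1/e,1/2]$, it follows that $\gamma\le1/\{2\phi(1-\phi)\}<3$.

This proves (A.12). Now $\kappa_\gamma(\cdot,W)\ge\mathcal E(\rho,\cdot,W)/(\rho+\gamma)$, with equality at $\phi$. By (A.7), (A.9) and (A.12), the lower right derivative of $\log\kappa_\gamma$ at $\phi$ is at least
$$\min\{0,(\log\xi)'(\phi)\}.$$
For $\gamma=0$, the same bound follows from Lemma A.4 and $\partial_\phi I_\phi(W)=D(W_1\|Q)-D(W_2\|Q)$.

The function $\kappa_\gamma$ is continuous in $\phi$. Indeed, $\mathcal E$ is nonnegative and concave in $\phi$ by (A.2), so $\kappa_\gamma/\phi$ is nonincreasing and $\kappa_\gamma/(1-\phi)$ is nondecreasing.

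Hence $\kappa_\gamma$ is nondecreasing on $(0,\underline\phi]$, and $\kappa_\gamma/\xi$ is nondecreasing on $[\underline\phi,1/2]$. Therefore
$$\sup_{\phi\le1/2}\kappa_\gamma(\phi,W)\le\frac{\xi(\underline\phi)}{\xi(1/2)}\,\kappa_\gamma(1/2,W)=\frac{\kappa_\gamma(1/2,W)}\eta.$$
Exchanging the rows completes the proof of (i) and (ii).

For sharpness, take a private variant and let $\epsilon\to0$. By Proposition 3.1, any valid constants are at most $\eta_\gamma$ and $\min\{\phi^*_\gamma,1-\phi^*_\gamma\}$. These equal $\eta$ and $\underline\phi$ when $\gamma=0$ or $\gamma\ge10/3$. As $\gamma\downarrow0$, they tend to $\eta_0$ and $1/e$. ∎

*Proof of Corollary 4.1.* Fix $\epsilon>0$, and add $\lceil\epsilon n\rceil$ subjects to each group. The enlarged design still admits a successful procedure, and its proportions are bounded away from 0. Let $n'$ be its size and $\phi'$ its case fraction. The converse in Theorem 3.1, applied along subsequences, gives
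$$\liminf\frac{n'}{\log p}\inf_{W\in\mathcal W_p}\kappa_\gamma(\phi',W)\ge a.$$
Since $\kappa_\gamma\le\log2$, we have $n\to\infty$ and $n'/n\to1+2\epsilon$. Take $2\epsilon<\delta$, and apply Theorem 4.1(i) and the first half of Theorem 3.1. ∎

### A.5 Proof of Theorem 4.2

After relabelling rows and columns, assume that $\pi_2<\pi_1$ and $\pi_1+\pi_2<1$. Then $\Pi(W)>1$ and $\phi^\chi<1/2$.

**The case $\gamma=0$.** Let $\bar\pi=(\pi_1+\pi_2)/2$ and $\delta=(\pi_1-\pi_2)/2$. For $u\in(0,1]$, let $W^u$ have case and control frequencies $\bar\pi\pm u\delta$. Its pooled frequency under the design $\phi^\chi(W^u)$ is
$$\theta_u=\bar\pi-u\delta\big(1-2\phi^\chi(W^u)\big).$$
Substitution shows that the odds of $\theta_u$ are the geometric mean of the odds of $\bar\pi\pm u\delta$. That is,
$$2h'(\theta_u)=h'(\bar\pi+u\delta)+h'(\bar\pi-u\delta).$$

We have $\Pi(W^u)=(1+c_u)/(1-c_u)$, where
$$c_u=\frac{u\delta(1-2\bar\pi)}{\bar\pi(1-\bar\pi)-u^2\delta^2}$$
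is strictly increasing. So $\theta_u>\bar\pi-u(\bar\pi-\theta_1)$ for $0<u<1$. As $h'$ is decreasing,
$$\frac{h(\pi_1)-h(\pi_2)}{\pi_1-\pi_2}=\int_0^1h'(\theta_u)\,du<\frac{h(\bar\pi)-h(\theta_1)}{\bar\pi-\theta_1}.$$
Multiplying by $\bar\pi-\theta_1=(1/2-\phi^\chi)(\pi_1-\pi_2)$ gives $I_{\phi^\chi}(W)<I_{1/2}(W)$.

**The case $\gamma>0$.** The supremum defining $\kappa_\gamma(\phi^\chi,W)$ is attained. It therefore suffices to show that $\mathcal E(\rho,\phi^\chi,W)<\mathcal E(\rho,1/2,W)$ for every $\rho>0$.

Take $V$ and $Q$ from Lemma A.2 at $\phi=1/2$, and write $f_1=1+x$ and $f_2=1-x$. Under $Q$, the variable $x$ has mean zero and takes two values $x_1$ and $-x_2$, with $x_1,x_2\in(0,1)$. By (A.1),
$$\Pi(W)=\Pi(V)^m\Big(\frac{Z_2}{Z_1}\Big)^2,\qquad \Pi(V)=\frac{(1+x_1)(1-x_2)}{(1-x_1)(1+x_2)}. \tag{A.13}$$

We first show that $x_1>x_2$. Put $u_1=(1-x_2)/(1+x_1)$ and $u_2=(1-x_1)/(1+x_2)$. Then
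$$\frac{Z_j}{(1+x_j)^m}=1-\frac{x_j}{1+x_j}\cdot\frac{1-u_j^m}{1-u_j}.$$
If $x_1\ge x_2$, then $u_1\ge u_2$, and so
$$\frac{Z_1}{Z_2}\le\Big(\frac{1+x_1}{1+x_2}\Big)^m\le\Pi(V)^{m/2}.$$
By (A.13), this gives $\Pi(W)\ge1$. Exchanging the rows shows that $x_1\le x_2$ implies $\Pi(W)\le1$. Since $\Pi(W)>1$, we conclude that $x_1>x_2$. In particular, $\mathbb E_Qx^k\ge0$ for all odd $k$.

Keep $V$ fixed, and let $L(\phi)=D_\phi(V\|W)+\rho I_\phi(V)$. This strictly concave function lies above $\mathcal E(\rho,\cdot,W)$ and touches it at $1/2$, with slope $z_1-z_2$. It remains to show that $L(\phi^\chi)<L(1/2)$.

With $o(u)=(1+u)^m-(1-u)^m$, we have
$$Z_1-Z_2=\frac{x_1x_2}{x_1+x_2}\Big(\frac{o(x_1)}{x_1}-\frac{o(x_2)}{x_2}\Big).$$

If $m\ge2$, then $o$ is convex on $[0,1]$. So $L'(1/2)\ge0$, and the claim follows.

If $m<2$, then $o$ is concave, so $1\le Z_1\le Z_2$. By (A.13), $\phi^\chi(W)\le\phi^\chi(V)<1/2$. The case $\gamma=0$, applied to $V$, together with concavity in $\phi$, gives
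$$I_{\phi^\chi(W)}(V)<I_{1/2}(V).$$
For odd $k\ge3$, we have $0\le-\binom mk\le\rho/\{k(k-1)\}$, because $m(2-m)\le1$. Summing over these $k$,
$$z_2-z_1\le Z_2-Z_1=-2\sum_k\binom mk\mathbb E_Qx^k\le2\rho\sum_k\frac{\mathbb E_Qx^k}{k(k-1)}=\rho\big[D(V_2\|Q)-D(V_1\|Q)\big].$$
Since $D(V_j\|W_j)=z_j-\rho D(V_j\|Q)$, this says that $D(V_2\|W_2)\le D(V_1\|W_1)$. So $D_\phi(V\|W)$ is nondecreasing in $\phi$, and again $L(\phi^\chi)<L(1/2)$.

**The limit.** As $\pi_2\to0$ with $\pi_1$ fixed, $\kappa_\gamma(\phi^\chi,W)\le h(\phi^\chi)\to0$. The lower bound in (A.6), at $\rho=1$, keeps $\kappa_\gamma(1/2,W)$ away from zero. ∎
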